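# A multilevel explicit algorithm for a parabolic optimal control problem with bounds on the control, the state and its time derivative

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the explicit finite difference approximation of a linear-quadratic optimal control problem for the heat equation in $(0,1)^n$. The control is distributed and has a positive cost. Constant pointwise bounds, strictly satisfied by zero, are imposed simultaneously on the control, the state and its time derivative. Explicit Uzawa-type methods are known to converge for this problem. We construct a deterministic multilevel method which also uses only explicit formulas, and whose iterates satisfy all the constraints. On a mesh with $N$ nodes and steps $\tau\le h^2/(3n)$ it reaches accuracy $\varepsilon$ in the goal function in $O(N+(1+Nh^4)\varepsilon^{-2})$ arithmetic operations, up to a power of $\ln(2N/\varepsilon)$. So accuracy $h^2$ has nearly linear cost if $n\ge2$. For $n=1$ the bound is of order $N^{4/3}$. An example shows that the known Uzawa-type method for distributed observation can stagnate for a number of iterations of order $\tau^{-2}$.

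**Key words:** optimal control, state constraints, finite difference method, multilevel method, computational complexity

## Introduction

When a body is heated or cooled, the power of the sources, the temperature and the speed of its change often have to stay within given limits. Parabolic control problems with bounds on the state are studied, for example, in [2]–[4]. Lapin, Laitinen and Lapin [1] included bounds on the time derivative and constructed preconditioned Uzawa-type methods with explicit steps. Their main results (Theorems 2 and 3 of [1]) state that these methods converge, for purely distributed or purely final observation, when the iterative parameter lies in a mesh-independent interval. They give no rate and no bound on the total work.

Multigrid and mesh-independent preconditioners are available for the linear systems arising in control-constrained problems [5], [6]. However, the number of active set iterations can grow under mesh refinement [7]. Standard rates for dual gradient methods [8] involve the Euclidean norm of a Lagrange multiplier, which for state constraints need not be bounded uniformly in the mesh. The interior point method of [9] for linear programs of size $m$ has nearly linear cost when the separators have size $O(m^{1/4})$, and space-time meshes with $\tau$ of order $h^2$ have larger separators. We know of no published nearly linear bound for the problem with all three constraints.

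In this paper we construct an explicit method for the mesh problem of [1], with any combination of the two observations. All its iterates are admissible. A bound on their error decreases geometrically, and accuracy $\varepsilon$ in the goal function is reached after a polylogarithmic number of iterations and

$$
C\big(N+(1+Nh^4)\varepsilon^{-2}\big)\ln^C(2N/\varepsilon)
$$

operations (Theorem 1). The truncation error of the scheme is $O(h^2)$. For $n\ge2$ and $\varepsilon=h^2$ the whole computation costs as much as a polylogarithmic number of solutions of the state equation. For $n=1$ we obtain only $N^{4/3}$, up to logarithms. By contrast, there is an example in which the mean square error of the first $c\tau^{-2}$ iterates of the method of [1] for distributed observation stays above a positive constant (Theorem 2). Our proofs use the cube, the Laplacian and constant bounds. Operations are counted in exact arithmetic, the power of the logarithm is large, and no practical efficiency is claimed.

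The method rests on the fact that averaging an admissible state keeps it admissible and changes the goal function only slightly. Averaging also creates slack in the constraints. This slack absorbs relative errors in a multilevel representation of the correction, and high relative accuracy is needed only on coarse levels, which have few nodes.

Several tools come from earlier work. Invariance of a convex set under smoothing was used by Brezis and Stampacchia [10]. Our representation is a parabolic version of the pyramid schemes [11], [12], with a level norm as in [13]. The bisection used for the time derivative is a standard device for range queries [14]. The auxiliary Lemma 7 measures errors componentwise, as in [15], and uses steep penalties and small steps, as do the packing and covering solvers [16], [17]. We prove that lemma in the form needed here and claim no novelty for it.

## 1. The mesh problem, averaging of admissible states

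The state $y$ solves $\partial y/\partial t-\Delta y=u$ in $(0,1)^n\times(0,T]$ with zero initial and boundary values. Let $h=1/M$ with $M\ge3$, $\tau=T/N_t$, $\omega=\{1,\dots,M-1\}^n\times\{1,\dots,N_t\}$ and $N=\operatorname{card}\omega$. With the standard $(2n+1)$-point approximation $A$ of the negative Laplacian, the scheme is

$$
\frac{y_j-y_{j-1}}{\tau}+Ay_{j-1}=u_j,\quad y_0=0,\qquad \tau\le\frac{h^2}{3n}.\tag{1}
$$

The largest eigenvalue of $A$ is $4nh^{-2}\cos^2(\pi h/2)\ge3nh^{-2}$, so the restriction on $\tau$ in [1] implies ours.

We work with functions $y(i,j)$ on $\mathbb T\times\mathbb Z$, where $\mathbb T=(\mathbb Z/2M\mathbb Z)^n$, which vanish for $j\le0$. Functions on $\omega$, including the data, are identified with their extensions that are odd in each $i_\nu$. We call these *odd*. Set

$$
\|y_j\|_x^2=(h/2)^n\sum_{i\in\mathbb T}y(i,j)^2,\qquad \|y\|^2=\tau\sum_{j=1}^{N_t}\|y_j\|_x^2 .
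$$

All convolutions below have kernels supported in $j\ge0$. We regard them as matrices acting on the values with $1\le j\le N_t$, while their symbols refer to $\mathbb T\times\mathbb Z$. Let $E$ be the identity and

$$
(Zy)_j=y_{j-1},\quad W=Z(E-\tau A),\quad \partial=\tau^{-1}(E-Z),\quad L=\tau^{-1}(E-W).
$$

Then (1) reads $Ly=u$, and the mesh optimal control problem is

$$
\begin{gathered}
\min_{y\in K}J(y),\qquad J(y)=\frac{\gamma_1}2\|y-y_d\|^2+\frac{\gamma_2}2\|y_{N_t}-z_d\|_x^2+\frac\alpha2\|Ly\|^2,\\
K=\{y\text{ odd}:\ \pm Dy\le b_D^\pm\text{ on }\omega\text{ for }D=E,\partial,L\}.
\end{gathered}\tag{2}
$$

Here $\alpha>0$, $\gamma_1,\gamma_2\ge0$, and the six bounds $b_D^\pm$ are positive constants. Infinite bounds are treated in Remark 1. Constants $c,C>0$ depend only on $n,T,\alpha,\gamma_1,\gamma_2,b_D^\pm$ and on upper bounds for $\|y_d\|$ and $\|z_d\|_x$.

The eigenvalues $s$ of $\tau A$ on $\mathbb T$ lie in $[0,4/3]$. Hence $\|W\|\le1$ and $s\sum_{k<N_t}|1-s|^k\le2$. Since $L^{-1}=\tau\sum_{k<N_t}W^k$ and $\partial=L-AZ$, every function $v$ satisfies

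$$
\|v\|\le T\|Lv\|,\qquad\|\partial v\|\le3\|Lv\|,\qquad\|v_{N_t}\|_x^2\le2\|v\|\,\|\partial v\|.\tag{3}
$$

Problem (2) has a unique solution $y^*$. We put $u^*=Ly^*$. By optimality,

$$
\tfrac\alpha2\|Ly-u^*\|^2\le J(y)-J(y^*)\quad\forall y\in K.\tag{4}
$$

We call a convolution $V$ an *averaging operator* if its kernel $v$ is nonnegative, has sum one and is even in each $i_\nu$, and if $Vy\ge0$ on $\omega$ for every odd $y$ that is nonnegative on $\omega$. Its width is

$$
t(V)=\sum v(i,j)\,(j\tau+h^2|i|^2),
$$

where $i$ is taken with $|i|_\infty\le M$. By (1), $W^m$ is an averaging operator of width at most $(2n+1)m\tau$.

**Lemma 1.** *Let $y\in K$, $J(y)-J(y^*)\le\Delta$, and let $V$ be an averaging operator. Then $Vy\in K$ and*

$$
J(Vy)+\tfrac\alpha2\big(\|Ly\|^2-\|VLy\|^2\big)\le J(y)+Ct(V),\tag{5}
$$

$$
\|L(Vy-y)\|^2\le C(\Delta+t(V)),\qquad\|(E-W^m)^TLy\|^2\le C(\Delta+m\tau).\tag{6}
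$$

*Proof.* Let $\chi$ be the odd function equal to $1$ on $\omega$. The function $b_D^\pm\chi\mp Dy$ is odd and nonnegative on $\omega$. Therefore $\pm DVy\le b_D^\pm V\chi\le b_D^\pm$ on $\omega$, and $Vy\in K$.

The functions $y$, $\partial y$ and $Ay=Ly-\partial y+\tau A\partial y$ are bounded pointwise by $C$. So a delay by $j$ steps changes each time level by at most $Cj\tau$ in $\|\cdot\|_x$. Since $1-\cos(i\cdot\xi)\le C|i|^2\sum_\nu\sin^2(\xi_\nu/2)$, the mean of the two shifts by $\pm i$ changes a time level by at most $Ch^2|i|^2$. Thus $\|(Vy-y)_j\|_x\le Ct(V)$ for all $j$, which gives (5).

Since $\|V\|\le1$, the first inequality in (6) follows from (4) and (5). For the second, take $V=(E+W^m)/2$ and $u=Ly$. Then

$$
\|(E-W^m)^Tu\|^2\le2\|u\|^2-2(u,W^mu)\le4(\|u\|^2-\|Vu\|^2).
$$

It remains to use (5) and $J(Vy)\ge J(y^*)$. □

The next lemma estimates the slack created by averaging.

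**Lemma 2.** *Let $R\ge1$ and $j_0\ge0$ be integers. Let $U$ and $V$ be the convolutions with the uniform distributions on the subsets $\{|i|_\infty\le R,\ 0\le j\le j_0\}$ and $\{|i|_\infty\le4R,\ 0\le j\le j_0\}$ of $\mathbb T\times\mathbb Z$. Then $V$ is an averaging operator. Fix $D$ and a sign. If $y\in K$, $v$ is odd and $|v|\le b_D^\pm\mp Dy$ on $\omega$, then*

$$
U|v|\le C(b_D^\pm\mp DVy)\quad\text{on }\omega.
$$

*Proof.* On odd functions the spatial kernel of $V$ is $\prod_\nu\big(k(i_\nu-i'_\nu)-k(i_\nu+i'_\nu)\big)$, where $k$ is the one-dimensional uniform kernel. Each factor is nonnegative, because $k$ does not increase with the cyclic distance from zero. So $V$ is an averaging operator, and both terms on the right of

$$
b_D^\pm\mp DVy=b_D^\pm(1-V\chi)+V(b_D^\pm\chi\mp Dy)
$$

are nonnegative on $\omega$.

Suppose that $i$ is more than $3R$ steps from the boundary. For $|i'-i|_\infty\le R$ the reflected terms $k(i_\nu+i'_\nu)$ vanish, so the second term is at least $4^{-n}U|v|$.

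Otherwise $i$ is at most $3R$ steps from the boundary in some direction. If $4R<M$, then all but at most $6R$ of the $8R+1$ values of $\chi$ averaged in this direction cancel, so $V\chi\le3/4$. If $4R\ge M$, then $V\chi=0$. In both cases the first term is at least $b_D^\pm/4$, while $|v|\le b_D^++b_D^-$. □

## 2. Multilevel problem for the correction

Fix $\varepsilon\in(0,1]$ and set

$$
p=\lceil C_1\ln(2N/\varepsilon)\rceil,\qquad\beta=p^{-C_2},\qquad\eta=(3/4)^p .
$$

We write $X\lesssim Y$ or $X=\tilde O(Y)$ if $|X|\le Cp^CY$. A quantity is *negligible* if it is bounded by $C(pN)^C(2/\pi)^p$, and *small* if it is bounded by $C(pN/\beta)^C\eta$. The sign $\approx$ means entrywise equality up to a negligible term.

In this section the constants $C$ do not depend on $C_1,C_2$. We first choose $C_2$ so large that the finitely many quantities $\tilde O(\beta)$ below are at most $1/4$. We then choose $C_1$ so large that the negligible terms below are at most $\eta$, and the small terms are at most $\beta^2\varepsilon\min\{1,b_D^\pm\}$.

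**Levels and filters.** Let $\ell_*=\lfloor\log_2N_t\rfloor$, $t_\ell=2^\ell\tau$, $\bar t_\ell=\max\{t_\ell,h^2\}$ and $m_\ell=20\cdot2^\ell$. Define

$$
H_\ell=\Big(\frac1{m_\ell}\sum_{k=m_\ell}^{2m_\ell-1}W^k\Big)^p,\qquad G_0=E,\quad G_\ell=H_1\cdots H_\ell,\qquad\Psi_\ell=G_\ell(E-H_{\ell+1}^3).
$$

The operator $G_{\ell_*+1}$ delays by more than $N_t$ steps, so its matrix is zero. Since $G_\ell^2\Psi_\ell=G_\ell^3-G_{\ell+1}^3$,

$$
\sum_{\ell=0}^{\ell_*}G_\ell^2\Psi_\ell=E.\tag{7}
$$

For $0\le\ell\le\ell_*$ let $a_\ell=2M/\min\{2M,\lceil2t_\ell^{-1/2}\rceil\}$. Then

$$
a_0=1,\qquad a_\ell\le a_{\ell+1}\le2a_\ell,\qquad c\bar t_\ell\le h^2a_\ell^2\le\bar t_\ell .
$$

Level $\ell$ has step $2^\ell$ in time and step $a_\ell$ in space. Since $a_\ell$ need not be an integer, we sample with the centred cardinal B-spline $B_p$ of order $p$. Its Fourier transform is $(\sin(s/2)/(s/2))^p$. Put

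$$
\sigma_\ell(i,j)=2^\ell\,\mathbf 1_{\{j\in2^\ell\mathbb Z\}}\prod_{\nu=1}^n\Big(a_\ell\sum_{k\in\mathbb Z}B_p(i_\nu-ka_\ell)\Big).
$$

We use the same letter for multiplication by $\sigma_\ell$. Let $\Gamma_\ell$ be the support of $\sigma_\ell$ in $\mathbb T\times\{1,\dots,N_t\}$. The spline has support of length $p$, and its integer shifts sum to one. So $\sigma_0=1$ and

$$
\operatorname{card}\Gamma_\ell\lesssim t_\ell^{-1}\,\bar t_\ell^{\,-n/2}\le CN.\tag{8}
$$

Let $(\xi,\varphi)\in[-\pi,\pi]^{n+1}$ be the space and time frequencies. A convolution is called *$\ell$-smooth* if its symbol is $\tilde O(1)$ and is negligible outside

$$
\Pi_\ell=\{|\xi|_\infty<ht_\ell^{-1/2},\ |\varphi|<2^{-\ell}\}.
$$

It is called *$\ell$-local* if its kernel is $\tilde O(2^{-\ell}a_\ell^{-n})$ and is negligible outside

$$
Q_\ell=\{|i|_\infty\le C_0pa_\ell,\ 0\le j\le C_0p2^\ell\},
$$

where $C_0$ is a large constant fixed in the next proof.

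**Lemma 3.** *(a) If $F$ and $F'$ are $\ell$-smooth, then $F\sigma_\ell F'\approx FF'$.*

*(b) The operators $G_\ell$, $t_\ell LG_\ell$, $t_\ell\partial G_\ell$ and $\Psi_\ell$ are $\ell$-local. For $\ell\ge1$ they are also $\ell$-smooth, $H_\ell$ has both properties, and the row sums of the nonnegative matrix $H_\ell\sigma_\ell$ are at most $1$ plus a negligible term.*

*(c) There are $\ell$-local operators $\Psi'_\ell,\Psi''_\ell,F_\ell$ such that*

$$
\Psi_\ell=t_\ell\Psi'_\ell L,\qquad(E-Z^{2^\ell})\Psi_\ell=t_\ell\Psi''_\ell\partial,\qquad t_\ell\partial G_\ell=F_\ell(E-Z^{2^\ell}).\tag{9}
$$

*Proof.* (a) By the Poisson formula, $\sigma_\ell$ is a sum of harmonics with frequencies $(2\pi k/a_\ell,\,2\pi k'2^{-\ell})$, where $k\in\mathbb Z^n$ and $0\le k'<2^\ell$. Their coefficients are $\prod_\nu\hat B_p(2\pi k_\nu/a_\ell)$. The term $k=0$, $k'=0$ equals $1$. The terms with $|k|_\infty>a_\ell/2$ have a negligible sum of absolute values.

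Each remaining term shifts $\Pi_\ell$ to a set disjoint from $\Pi_\ell$ modulo $2\pi$. This is clear if $k'\ne0$. If $k\ne0$, then $a_\ell\ge2$, so $ht_\ell^{-1/2}\le1/a_\ell$, while some component of the shift has modulus in $[2\pi/a_\ell,\pi]$. The number of these terms is polynomial in $N$, and (a) follows.

(b), (c) The symbol of $W$ is $w=e^{-\mathrm i\varphi}(1-s)$, where $s=4\tau h^{-2}\sum_\nu\sin^2(\xi_\nu/2)\le4/3$. Hence

$$
|1-w|\ge s/2,\qquad|1-e^{-\mathrm i\varphi}|\le3|1-w|.
$$

Outside $\Pi_\ell$ this gives $|1-w|\ge2^{-\ell}/5$. There the symbol of $H_\ell$ has modulus at most $(2/(m_\ell|1-w|))^p\le2^{-p}$. Applying $H_\ell$ to the expansion of $\sigma_\ell$ proves the claim on row sums. Further,

$$
t_\ell L\,\frac1{m_\ell}\sum_{k=m_\ell}^{2m_\ell-1}W^k=\frac1{20}(E-W^{m_\ell})W^{m_\ell}.\tag{10}
$$

So the symbols of $t_\ell LG_\ell$ and $t_\ell\partial G_\ell$ are bounded. For $\ell=0$ this is immediate.

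The quotient of $E-H_{\ell+1}^3$ by $E-W$ is a polynomial in $W$ of degree at most $Cp2^\ell$ with coefficients in $[0,1]$. Let $\Psi'_\ell$ be its product with $2^{-\ell}G_\ell$, and let $\Psi''_\ell=2^{-\ell}\sum_{0\le k<2^\ell}Z^k\Psi_\ell$. The first two identities in (9) hold. All operators considered so far have symbols $\tilde O(1)$. For $\ell\ge1$ they contain the factor $H_\ell$ and are $\ell$-smooth.

The set $\Pi_\ell$ contains a fraction at most $C2^{-\ell}a_\ell^{-n}$ of all frequencies. Fourier inversion therefore gives the bound on the kernels.

These operators are polynomials in $W$ and $Z$ of degree at most $Cp2^\ell$, and the absolute values of their coefficients sum to $\tilde O(N)$. The spatial kernel of $W^k$ is the law of a random walk $Y$ which at each step moves by $+1$ and by $-1$ in direction $\nu$ with probability $\tau/h^2$ each. For $k\le Cp2^\ell$,

$$
\mathbb E\,e^{\pm Y_\nu/a_\ell}\le\exp\big(2k\tau h^{-2}a_\ell^{-2}\big)\le e^{Cp}.
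$$

By Markov's inequality the kernels are negligible outside $Q_\ell$ if $C_0$ is large.

Finally, put $F_0=E$ and $F_\ell=t_\ell\partial G_\ell\sum_{k\ge0}Z^{k2^\ell}$ for $\ell\ge1$. If $\kappa$ is the kernel of $t_\ell\partial G_\ell$, then the kernel of $F_\ell$ is $\sum_{k\ge0}\kappa(i,j-k2^\ell)$. This sum has at most $Cp$ nonzero terms, which gives the required size and spatial decay. For $j>C_0p2^\ell$ it is a sum over a whole residue class modulo $2^\ell$. It is then bounded by the largest modulus of the symbol of $t_\ell\partial G_\ell$ at $\varphi\in2\pi2^{-\ell}\mathbb Z$. This symbol vanishes at $\varphi=0$ and is negligible at the other points. □

The sum of $\sigma_\ell$ over a translate of $\pm Q_\ell$ is $\tilde O(2^\ell a_\ell^n)$. So for an $\ell$-local $F$ the row sums of $|F|\sigma_\ell$ and the column sums of $\sigma_\ell|F|$ are $\tilde O(1)$, where $|F|$ is taken entrywise. The Cauchy inequality gives

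$$
\|F\sigma_\ell v\|^2\lesssim(\sigma_\ell v,v),\qquad(\sigma_\ell Fv,Fv)\lesssim\|v\|^2.\tag{11}
$$

Let $U_\ell,V_\ell$ be the operators of Lemma 2 with $R=\lceil7C_0pa_\ell\rceil$ and $j_0=\lceil7C_0p2^\ell\rceil$. Then $t(V_\ell)\lesssim\bar t_\ell$. For $\ell$-local $F,F',F''$, the bounds on kernels and row sums give, entrywise and up to negligible terms,

$$
|F|\sigma_\ell|F'|\sigma_\ell|F''|\lesssim U_\ell,\qquad G_\ell\sigma_\ell H_{\ell+1}\sigma_{\ell+1}G_{\ell+1}^2\lesssim U_\ell.\tag{12}
$$

**Representation of a correction.** Let $c=(c_0,\dots,c_{\ell_*})$, where $c_\ell$ is a function on $\Gamma_\ell$. Set

$$
e_\ell=(E-Z^{2^\ell})c_\ell,\qquad\|c_\ell\|_\ell^2=t_\ell^{-2}(\sigma_\ell c_\ell,c_\ell).
$$

For $D=E,L,\partial$ let the pair $(F_\ell^D,c_\ell^D)$ be $(G_\ell,c_\ell)$, $(LG_\ell,c_\ell)$ and $(t_\ell^{-1}F_\ell,e_\ell)$, respectively. By (9), $F_\ell^D\sigma_\ell c_\ell^D=DG_\ell\sigma_\ell c_\ell$ in all three cases. Consider the recursion

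$$
z_\ell^D=F_\ell^D\sigma_\ell c_\ell^D+H_{\ell+1}\sigma_{\ell+1}z_{\ell+1}^D\quad\text{on }\Gamma_\ell,\qquad\ell=\ell_*,\dots,0,\tag{13}
$$

where the last term is absent for $\ell=\ell_*$. In (13) the two kernels are cut off outside $Q_\ell$ and $Q_{\ell+1}$, so every component is a sum of $\tilde O(1)$ terms. We define $Sc=z_0^E$.

**Lemma 4.** *(a) If $\max|c|\le1$, then $z_0^D\approx D\sum_\ell G_\ell^2\sigma_\ell c_\ell\approx DSc$. Also $H_1\sigma_1\cdots H_\ell\sigma_\ell\approx G_\ell\sigma_\ell$.*

*(b) If $y\in K$, $J(y)-J(y^*)\le\Delta$ and $v=G_\ell^2\sigma_\ell c_\ell$, then*

$$
\|Lv\|\lesssim\|c_\ell\|_\ell,\qquad|J'(y)v|\lesssim(\Delta+t_\ell)^{1/2}\|c_\ell\|_\ell.
$$

*(c) If $|\delta|\lesssim1$ and $c_\ell=\Psi_\ell\delta$ on $\Gamma_\ell$ for all $\ell$, then $z_\ell^D\approx G_\ell^2D\delta$ on $\Gamma_\ell$ and $\|c_\ell\|_\ell\lesssim\|L\delta\|$.*

*Proof.* (a) By the bound on the row sums of $H_\ell\sigma_\ell$, all $z_\ell^D$ are $\tilde O(N)$. Lemma 3(a), or $\sigma_0=1$ if $\ell=0$, gives

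$$
G_\ell\sigma_\ell z_\ell^D\approx DG_\ell^2\sigma_\ell c_\ell+G_{\ell+1}\sigma_{\ell+1}z_{\ell+1}^D .
$$

Summation over $\ell$ proves the first claim. The second follows in the same way from $G_k\sigma_kH_{k+1}\approx G_{k+1}$.

(b) By (11), $\|v\|\le\|G_\ell\sigma_\ell c_\ell\|\lesssim t_\ell\|c_\ell\|_\ell$. By (10), $Lv=(E-W^m)v'$ with $\|v'\|\lesssim\|c_\ell\|_\ell$, where $m=m_\ell$ for $\ell\ge1$ and $m=1$ for $\ell=0$. Thus $\|Lv\|\lesssim\|c_\ell\|_\ell$, and (3) gives $\|v_{N_t}\|_x\lesssim t_\ell^{1/2}\|c_\ell\|_\ell$. This bounds the two observation terms of $J'(y)v$. The remaining term is $\alpha((E-W^m)^TLy,v')$, and it is bounded by (6).

(c) Use descending induction on $\ell$. By Lemma 3(a), the two terms in (13) are $\approx G_\ell^2(E-H_{\ell+1}^3)D\delta$ and $\approx G_\ell^2H_{\ell+1}^3D\delta$. The norm estimate follows from (9) and (11). □

**The system of inequalities.** From now on let $y\in K$, $J(y)-J(y^*)\le\Delta$ and $\Delta\ge\varepsilon$. Denote the slacks by $s_D^\pm=b_D^\pm\mp Dy$. For each component $v$ of $c_\ell$, $e_\ell$ and $z_\ell^D$ we introduce two real unknowns $v^\pm$, which serve as upper bounds for $\pm v$.

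If a component of (13) reads $z=\sum_k\lambda_kv_k$, we require

$$
\sum_k|\lambda_k|\,v_k^{\pm\operatorname{sgn}\lambda_k}-z^\pm\le\eta.\tag{14}
$$

For every $(i,j)\in\omega$ and every change $\varrho$ of signs of the coordinates, with determinant $\varsigma$, we require

$$
(z_0^D)^{\pm\varsigma}(\varrho i,j)\le s_D^\pm(i,j)+\eta.\tag{15}
$$

It remains to link $c_\ell$ and $e_\ell$. Fix $\ell$ and a spatial node $i$ of $\Gamma_\ell$. Write $c(k)=c_\ell(i,k2^\ell)$ for $0\le k\le k_*=\lfloor2^{-\ell}N_t\rfloor$, and use the same notation for $e$, $c^\pm$, $e^\pm$. Set $c^\pm(0)=0$.

Pair the middle index $q$ of $\{0,\dots,k_*\}$ with every index $k$ of this interval, including $q$ itself. Repeat this in the two subintervals left after removing $q$. We obtain $\tilde O(k_*)$ pairs $(k,q)$. Any two indices $k\le k'$ are paired with a common $q\in[k,k']$.

Introduce unknowns $\hat c(q)$, and unknowns $e_I^\pm$ for the dyadic intervals $I\subset\{1,\dots,k_*\}$, with $e_{\{k\}}^\pm=e^\pm(k)$. Let $I',I''$ be the halves of $I$. Let $e^\pm(k,q]$ be the sum of $e_I^\pm$ over the maximal dyadic subintervals of $(k,q]$. For all indices, intervals and pairs we require

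$$
\begin{gathered}
-e^+(k)-e^-(k)\le\eta,\qquad e_I^\pm-e_{I'}^\pm-e_{I''}^\pm\le\eta,\\
\pm\hat c(q)-c^\pm(k)-e^\pm(k,q]\le\eta\quad(k\le q),\\
\pm\hat c(q)-c^\pm(k)-e^\mp(q,k]\le\eta\quad(k\ge q).
\end{gathered}\tag{16}
$$

Inequalities (14) for $z_\ell^D$ and (16) for $c_\ell$ are said to have level $\ell$, and (15) has level $0$. There are $\tilde O(\operatorname{card}\Gamma_\ell)$ inequalities of level $\ell$, each with $\tilde O(1)$ terms. Let $P$ be the set of vectors $x$ of all the unknowns that satisfy (14)–(16) and $|x|_\infty\le1/\beta$.

Write $J'(y)Sc=\sum gc$, where the sum is over all components of $c$, and define

$$
f(x)=\sum|g|\,c^{\operatorname{sgn}g}+\Lambda\sum_\ell\big(\|c_\ell^+\|_\ell^2+\|c_\ell^-\|_\ell^2\big).
$$

By (3) and Lemma 4(b), we can choose $\Lambda=Cp^C$ so that

$$
J(y+v)\le J(y)+J'(y)v+\Lambda\sum_\ell\|c_\ell\|_\ell^2\quad\text{for }v=\sum_\ell G_\ell^2\sigma_\ell c_\ell.\tag{17}
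$$

Every $x\in P$ defines a new state as follows. On each time line put $c(0)=0$ and, for $k\ge1$,

$$
c(k)=\min\Big\{\min_{k'\le k}\Big(c^+(k')+\sum_{k'<m\le k}e^+(m)\Big),\ \min_{k'\ge k}\Big(c^+(k')+\sum_{k<m\le k'}e^-(m)\Big)\Big\}.\tag{18}
$$

This takes one forward and one backward sweep. With $v^{\rm odd}(i,j)=2^{-n}\sum_\varrho\varsigma\,v(\varrho i,j)$, set

$$
y^{\rm new}=(1-\beta^2\varepsilon)\big(y+(Sc)^{\rm odd}\big).\tag{19}
$$

**Lemma 5.** *For every $x\in P$ we have $y^{\rm new}\in K$ and*

$$
J(y^{\rm new})\le J(y)+f(x)+C\beta^2\varepsilon.
$$

*In particular, $f\ge-2\Delta$ on $P$.*

*Proof.* For the moment use (18) also for $k=0$. Clearly $c(k)\le c^+(k)$. Using the minimizing index for $k-1$ in the formula for $k$, and conversely, we get $\pm(c(k)-c(k-1))\le e^\pm(k)+\eta$ from the first inequality in (16).

Given $k$ and $k'$, take an index $q$ between them which is paired with both. Add the inequality for $(k',q)$ with the upper sign to the inequality for $(k,q)$ with the lower sign. The unknown $\hat c(q)$ cancels. Splitting the dyadic intervals by the second inequality in (16), we find that each expression minimized in (18) is at least $-c^-(k)-CN\eta$.

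In particular, $c(0)$ is small. After it is replaced by zero, the inequalities $\pm c_\ell\le c_\ell^\pm$ and $\pm e_\ell\le e_\ell^\pm$ hold up to small terms. By (14) and the bound on the row sums of $H_\ell\sigma_\ell$, the same is true of $\pm z_\ell^D\le(z_\ell^D)^\pm$. Lemma 4(a) and (15) now give $\pm D(y+(Sc)^{\rm odd})\le b_D^\pm$ on $\omega$, up to a small term. The factor in (19) removes this term, so $y^{\rm new}\in K$.

The function $J$ is convex, nonnegative and invariant under the maps $v\mapsto\varsigma\,v(\varrho\,\cdot,\cdot)$. Hence $J(y^{\rm new})\le J(y+Sc)+\beta^2\varepsilon J(0)$. Up to small terms, $gc\le|g|c^{\operatorname{sgn}g}$ and $c^2\le(c^+)^2+(c^-)^2$ in each component. Together with (17) and Lemma 4(a), this gives the estimate. The last claim follows from $J(y^{\rm new})\ge J(y^*)$. □

We say that an inequality $\sum\lambda_kx_k\le b$ holds *with margin* $\theta$ if $\sum\lambda_kx_k+\theta\sum|\lambda_kx_k|\le b$. Set

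$$
\theta_\ell=\beta^3\min\{1,\Delta/\bar t_\ell\}.\tag{20}
$$

**Lemma 6.** *There is $x^*\in P$ which satisfies each inequality of level $\ell$ with margin $\theta_\ell$, and for which*

$$
f(x^*)\le-\beta\big(J(y)-J(y^*)\big)+\tilde O(\beta^2\Delta).
$$

*Proof.* *Step 1: a comparison state.* Let $\hat y=(1-\beta)y+\beta y^*$, $\vartheta_\ell=\theta_\ell/\beta$ and $\Theta=\sum\vartheta_\ell\lesssim\beta^2$. The right side of

$$
y'=(1-\Theta)\hat y+\sum_\ell\vartheta_\ell V_\ell y'\tag{21}
$$

is a contraction of $K$ into itself, so (21) has a solution $y'\in K$. Convexity, (5) and $\vartheta_\ell\bar t_\ell\le\beta^2\Delta$ give $J(y')\le J(\hat y)+\tilde O(\beta^2\Delta)$. In particular, $J(y')-J(y^*)\le2\Delta$. By (21) and (6),

$$
(1-\Theta)\|L(y'-\hat y)\|\le\sum_\ell\vartheta_\ell\|L(V_\ell y'-y')\|\lesssim\sum_\ell\vartheta_\ell(\Delta+\bar t_\ell)^{1/2}\lesssim\beta^2\Delta^{1/2}.
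$$

By (4) and convexity, the function $\delta=y'-y$ therefore satisfies

$$
\|L\delta\|\lesssim\beta\Delta^{1/2},\qquad J'(y)\delta\le-\beta\big(J(y)-J(y^*)\big)+\tilde O(\beta^2\Delta).\tag{22}
$$

Fix $D$ and a sign. Let $s$ and $s'$ be the corresponding slacks of $y$ and $y'$. By (21),

$$
s'\ge\tfrac12s+\sum_\ell\vartheta_\ell\,(b_D^\pm\mp DV_\ell y')\quad\text{on }\omega,
$$

and all terms on the right are nonnegative. Hence $|D\delta|=|s-s'|\le s'$. Lemma 2, applied to $y'$, yields

$$
\sum_\ell\theta_\ell U_\ell|D\delta|\lesssim\beta s'\quad\text{on }\omega.\tag{23}
$$

*Step 2: inequalities (16).* Take $c_\ell=\Psi_\ell\delta$ on $\Gamma_\ell$. On a time line of level $\ell$, with $\theta=\theta_\ell$, put

$$
\hat c=c,\qquad c^\pm=\pm c+8\theta|c|,\qquad e_I^\pm=\pm\sum_Ie+8\theta\,(\ell_*+1-\log_2\operatorname{card}I)\sum_I|e|.
$$

The factors in front of the absolute values lie in $[8\theta,1]$. Let $\Sigma$ denote $|e(k)|$ for the first inequality in (16), and $\sum_I|e|$ for the second. For the last two let $\Sigma$ be $|c(k)|$ plus the sum of $|e|$ between $k$ and $q$. In each case the left side is at most $-8\theta\Sigma$, and the absolute values of its terms sum to at most $4\Sigma$. So (16) holds with margin $\theta$.

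*Step 3: inequalities (14).* Compute $z_\ell^D$ from (13) and proceed from coarse levels to fine ones. Suppose that $z=\sum\lambda_kv_k$ has level $\ell$ and that $v_k^\pm=\pm v_k+d(v_k)$ with $d(v_k)\ge0$. Put $z^\pm=\pm z+d(z)$, where

$$
d(z)=(1+4\theta_\ell)\sum|\lambda_k|d(v_k)+4\theta_\ell\sum|\lambda_kv_k|.
$$

Then $(1-\theta_\ell)d(z)\ge(1+\theta_\ell)\sum|\lambda_k|d(v_k)+2\theta_\ell\sum|\lambda_kv_k|$, which implies (14) with margin $\theta_\ell$. The functions $d_\ell=d(z_\ell^D)$ satisfy

$$
d_\ell\le(1+4\theta_\ell)H_{\ell+1}\sigma_{\ell+1}d_{\ell+1}+\tilde O(\theta_\ell)\Big(|F_\ell^D|\sigma_\ell|c_\ell^D|+H_{\ell+1}\sigma_{\ell+1}|z_{\ell+1}^D|\Big).\tag{24}
$$

By (9), the first term in the brackets is at most $|F|\sigma_\ell|F'|\,|D\delta|$ for some $\ell$-local $F,F'$. Note that this bound involves $D\delta$ for the same $D$ only. By Lemma 4(c), $|z_{\ell+1}^D|\le G_{\ell+1}^2|D\delta|$ up to a negligible term.

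Now iterate (24), using $\prod(1+4\theta_\ell)\le2$, Lemma 4(a) and (12). Up to a negligible term,

$$
d_0\lesssim\sum_\ell\theta_\ell U_\ell|D\delta|.\tag{25}
$$

Also $|D\delta|\lesssim1$, so $|c_\ell|\lesssim1$, $|e_\ell|\lesssim t_\ell$ and $|z_\ell^D|+d_\ell\lesssim1$. Thus all components of the constructed vector $x^*$ are $\tilde O(1)$, and $|x^*|_\infty\le1/\beta$.

*Step 4: inequalities (15).* We have $z_0^D\approx D\delta$. The function $D\delta$ is odd, and the right side of (25) is even. By (23) and (25), the left side of (15) together with its margin is, up to a negligible term, at most

$$
s-s'+\theta_0s'+2d_0(\varrho i,j)\le s-s'+\tilde O(\beta)s'\le s.
$$

The negligible term is covered by $\eta$.

*Step 5: the value of $f$.* By Lemma 4(c) and (22), $Sc\approx\delta$ and $\|c_\ell\|_\ell\lesssim\beta\Delta^{1/2}$. So the quadratic part of $f(x^*)$ is $\tilde O(\beta^2\Delta)$. The linear part equals

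$$
J'(y)Sc+8\sum_\ell\theta_\ell\sum_{\Gamma_\ell}|g||c_\ell|.
$$

Apply Lemma 4(b) to $|c_\ell|\operatorname{sgn}g$. Up to a negligible term, the double sum is

$$
\lesssim\sum_\ell\theta_\ell(\Delta+t_\ell)^{1/2}\beta\Delta^{1/2}\lesssim\beta^4\Delta.
$$

Now (22) completes the proof. □

## 3. Iterative solution method

Because of the margins in Lemma 6, the problem for the correction can be solved by pointwise relaxation. The notation for rows, columns and coefficients in the next lemma is local to it.

**Lemma 7.** *Let*

$$
P=\Big\{x:\ |x|_\infty\le X,\ \sum_ja_{ij}x_j\le b_i\ \forall i\Big\},\qquad f(x)=\sum_j(g_jx_j+\lambda_jx_j^2),
$$

*where $X\ge1$, $b_i>0$, $\lambda_j\ge0$, and $f\ge-2\Delta$ on $P$ for some $\Delta>0$. Let $\theta_i,\kappa\in(0,1]$. Suppose that the dimensions and the numbers $X$, $|a_{ij}|$, $|g_j|$, $\lambda_j$, $b_i^{-1}$, $\theta_i^{-1}$, $\kappa^{-1}$, $\Delta^{\pm1}$ are at most $e^p$. Let each row have between $1$ and $r$ nonzero entries. Let $x_j$ occur in $d_j\ge1$ rows, and let $\bar\theta_j$ be the least $\theta_i$ over these rows.*

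*Then $\tilde O\big(r\kappa^{-2}\sum_jd_j\bar\theta_j^{-2}\big)$ operations suffice to find $x\in P$ such that $f(x)\le f(x^*)+\kappa\Delta$ for every $x^*\in P$ that satisfies each row $i$ with margin $\theta_i$.*

*Proof.* Write $x=x'-x''$ and $\xi=(x',x'')$, with components in $(0,X]$. From now on $j$ numbers the components of $\xi$. The separable convex function $F(\xi)=f(x')+f(-x'')=\sum F_j(\xi_j)$ satisfies $F(\xi)\ge f(x)$.

Express row $i$ in terms of $\xi$. Let $P_i(\xi)$ be $1+\theta_i/4$ times the sum of its positive terms. Let $Q_i(\xi)$ be $b_i$ plus the sum of the absolute values of its negative terms. Denote the coefficients of these functions by $P_{ij},Q_{ij}\ge0$, and put $\rho_i=P_i/Q_i$. Row $i$ holds if and only if $\rho_i\le1+\theta_i/4$.

Let $k_i=\lceil C_3p/\theta_i\rceil$ with a large absolute constant $C_3$. Let $\bar k_j$ be the largest $k_i$ over the rows containing $\xi_j$. Define

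$$
\nu_j=\frac{\kappa}{200\bar k_j^2},\qquad w_j=\frac{d_j}{\nu_j},\qquad w=\sum_jw_j,\qquad\mu=\frac{\kappa\Delta}{16pw},
$$

$$
\Phi(\xi)=F(\xi)+\mu\sum_i\rho_i^{k_i}+\mu\sum_jw_j\ln\frac X{\xi_j}.
$$

The number of rows is at most $w$. We start from $\xi_j=e^{-6p}$. At this point $\rho_i\le1$, $F\le\Delta/2$ and $\Phi\le\Delta$.

*Relaxation.* Put $\pi_i=k_i\rho_i^{k_i-1}/Q_i$, $\zeta_i=\kappa/(12k_i)$ and

$$
\phi_j=\sum_i\pi_i(P_{ij}-\rho_iQ_{ij}),\qquad\psi_j=\sum_i\zeta_i\pi_i(P_{ij}+\rho_iQ_{ij}).
$$

Thus $\phi_j$ is the derivative of $\sum\rho_i^{k_i}$ with respect to $\xi_j$. Minimize the convex piecewise quadratic function

$$
m_j(s)=F_j(s)-F_j(\xi_j)+\mu\big[(\phi_j-w_j/\xi_j)(s-\xi_j)+\psi_j|s-\xi_j|\big]
$$

over $|s-\xi_j|\le\nu_j\xi_j$, $s\le X$. If the minimum is at most $-\mu d_j$, replace $\xi_j$ by the minimizer. Stop when no component can be moved.

*Number of operations.* During a move, each $P_i$ and $Q_i$ changes by a factor in $[1-\nu_j,1+\nu_j]$. So in the rows containing $\xi_j$ the relative changes of $\pi_i$ and $\pi_i\rho_i$ are at most $8k_i\nu_j\le\zeta_i$. Hence the derivative of $\sum\rho_i^{k_i}$ stays within $\psi_j$ of $\phi_j$. The change of $\Phi$ is therefore at most

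$$
m_j(s)+\mu w_j\nu_j^2\le-\mu d_j/2.
$$

It follows that $\Phi\le\Delta$ throughout. Since $F\ge-2e^{3p}$, we get $\rho_i^{k_i}\le3e^{3p}/\mu\le(1+\theta_i/4)^{k_i}$ if $C_3$ is large. So $x\in P$ at every step, and

$$
-2\Delta\le F\le\Phi\le\Delta,\qquad\mu\sum_i\rho_i^{k_i}\le3\Delta.\tag{26}
$$

The sum of $d_j$ over all moves is thus at most $6\Delta/\mu=96pw/\kappa$. A move changes $d_j$ rows. We update their contributions to $\phi$ and $\psi$, and put the components occurring in them on a list to be tested again. With powers computed by repeated squaring, this costs $\tilde O(rd_j)$ operations. The stated bound follows.

*Accuracy.* At the final point, convexity of $m_j$ and $m_j(\xi_j)=0$ give $m_j(s)\ge-\mu w_j(1+s/\xi_j)$ for all $s\in[0,X]$. When this is inserted in the definition of $m_j$, the terms $\mu w_js/\xi_j$ cancel, and we obtain

$$
F_j(\xi_j)-F_j(s)\le\mu\big[\phi_j(s-\xi_j)+\psi_j(s+\xi_j)+2w_j\big].
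$$

Let $\xi^*$ consist of the positive and negative parts of $x^*$, and let $P_i^*,Q_i^*$ be the values at $\xi^*$. Then $F(\xi^*)=f(x^*)$, and the margins give $(1+\theta_i)P_i^*\le(1+\theta_i/4)Q_i^*$. Take $s=\xi_j^*$, sum over $j$ and use $P_i=\rho_iQ_i$:

$$
f(x)-f(x^*)\le\mu\sum_i\pi_i\big[(1+\zeta_i)P_i^*-(1-\zeta_i)\rho_iQ_i^*\big]+\frac\kappa6\,\mu\sum_i\rho_i^{k_i}+2\mu w.
$$

Since $\zeta_i\le\theta_i/16$, the bracket is nonpositive if $\rho_i\ge1-\theta_i/8$. Otherwise the corresponding term of the first sum is at most $2P_i^*k_i(1-\theta_i/8)^{k_i-1}/b_i$, which is at most $1$ if $C_3$ is large. By (26), the right side is at most $3\mu w+\kappa\Delta/2\le\kappa\Delta$. □

**The method.** Set $y^0=0$ and $\Delta_0=J(0)$. While $\Delta_k>\varepsilon$, perform the following steps.

1. Form the system (14)–(16) and the function $f$ for $y=y^k$ and $\Delta=\Delta_k$.
2. Apply the relaxation of Lemma 7 with the margins (20), $X=1/\beta$ and $\kappa=\beta^2$.
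3. Compute $y^{k+1}=y^{\rm new}$ by (18) and (19), and set $\Delta_{k+1}=(1-\beta/2)\Delta_k$.

**Theorem 1.** *Let $n\ge1$, $h\le1/3$, $\tau\le h^2/(3n)$, $\alpha>0$ and $\gamma_1,\gamma_2\ge0$, and let the bounds in (2) be positive constants. There are $C_1,C_2,C$, independent of the mesh and of $\varepsilon\in(0,1]$, such that all iterates belong to $K$ and*

$$
\frac\alpha2\|Ly^k-u^*\|^2\le J(y^k)-J(y^*)\le(1-\beta/2)^kJ(0).\tag{27}
$$

*The method stops with $J(y^k)-J(y^*)\le\varepsilon$ after at most $C\ln^C(2N/\varepsilon)$ iterations and at most*

$$
C\Big(N+\frac{1+Nh^4}{\varepsilon^2}\Big)\ln^C\frac{2N}\varepsilon\tag{28}
$$

*arithmetic operations and comparisons.*

*In particular, for $\varepsilon=h^2$ it returns an admissible control $u$ with $\|u-u^*\|\le(2/\alpha)^{1/2}h$. The cost is $O(N\ln^CN)$ if $n\ge2$, and $O(N^{4/3}\ln^CN)$ if $n=1$.*

*Proof.* We show by induction that $y^k\in K$ and $J(y^k)-J(y^*)\le\Delta_k$. This is true for $k=0$.

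The quantities which Lemma 7 requires to be at most $e^p$ are bounded either by $C(pN/(\beta\varepsilon))^C$ or by $1/\eta$. So this assumption holds if $C_1$ is large. Lemma 5 gives $f\ge-2\Delta_k$ on $P$. By Lemmas 5–7, $y^{k+1}\in K$ and

$$
J(y^{k+1})-J(y^*)\le(1-\beta)\big(J(y^k)-J(y^*)\big)+\tilde O(\beta^2\Delta_k)\le(1-\beta/2)\Delta_k.
$$

Together with (4), this proves (27) and the bound on the number of iterations.

Each unknown occurs in inequalities of at most two adjacent levels, whose margins differ by a factor of at most two. So one relaxation costs

$$
\lesssim\beta^{-4}\sum_\ell\theta_\ell^{-2}\operatorname{card}\Gamma_\ell\le\beta^{-10}\sum_\ell\big(1+\bar t_\ell^{\,2}\varepsilon^{-2}\big)\operatorname{card}\Gamma_\ell .
$$

If $t_\ell\le h^2$, then $\bar t_\ell^{\,2}\operatorname{card}\Gamma_\ell\lesssim Nh^4$ by (8). If $t_\ell>h^2$, then (8) and $N\ge ch^{-n-2}$ give

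$$
\bar t_\ell^{\,2}\operatorname{card}\Gamma_\ell\lesssim t_\ell^{1-n/2}\le C(1+h^{2-n})\le C(1+Nh^4).
$$

The remaining work is $\tilde O(N)$ per iteration. Indeed, the kernels of $W^j$, $j\le N_t$, come from one run of scheme (1) on $\mathbb T$. The coefficients of the polynomials $H_\ell$ and $G_\ell$, and then the kernel of $F_\ell$, are found by running sums. The vector $Sc$ is computed by (13), and $g$ by the transposed recursion. This proves (28).

For $\varepsilon=h^2$ the bracket in (28) equals $2N+h^{-4}$, and $h^{-4}\le CN^{4/(n+2)}$. □

The method solves no linear system and no multidimensional variational inequality. It uses short sums, the sweeps (18), and the minimization of scalar functions with two quadratic pieces, which is done by an explicit formula.

**Remark 1.** As in [1], any of the bounds on $y$ and $\partial y$ may be infinite, provided the bounds on the control are finite. Indeed, $\max|y|\le T\max|Ly|$. By (7) and (9),

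$$
\partial y=\sum_\ell(t_\ell\partial G_\ell)\,G_\ell\Psi'_\ell\,Ly,
$$

so Lemma 3 gives $\max|\partial y|\lesssim\max|Ly|$. An infinite bound can therefore be replaced by a finite one of size $\tilde O(1)$ without changing $K$. The constants in Lemmas 1, 2 and 4 depend polynomially on the largest bound. Hence all estimates written with $\lesssim$ remain valid, and so does Theorem 1.

## 4. An example for the Uzawa-type method

Let $\gamma_1=\alpha=1$ and $\gamma_2=0$, and let all functions be defined on $\omega$. For $z=(y,u,q)$ and $r\in(0,1)$ set

$$
\mathcal Az=(y,\ u,\ r(q-\tau\partial y)),\qquad\mathcal Bz=(Ly-u,\ \tau\partial y-q),
$$

$$
\mathcal D=\operatorname{diag}\big((L+E)(L^T+E),\ r^{-1}E\big).
$$

Let $\mathcal N$ be the normal cone to the box $\pm y\le b_E^\pm$, $\pm u\le b_L^\pm$, $\pm q\le\tau b_\partial^\pm$. Method (32) of [1] is

$$
\mathcal Az^{k+1}+\mathcal N(z^{k+1})\ni(y_d,0,0)-\mathcal B^T\zeta^k,\qquad\zeta^{k+1}=\zeta^k+\rho\mathcal D^{-1}\mathcal Bz^{k+1}.\tag{29}
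$$

Its convergence is derived there from the condition

$$
(\mathcal Az,z)\ge\tfrac12(1+\varepsilon_0)\rho\,(\mathcal D^{-1}\mathcal Bz,\mathcal Bz)\quad\forall z,\qquad\varepsilon_0>0.\tag{30}
$$

**Theorem 2.** *Let $y_d=\prod_\nu\sin\pi x_\nu$. There are positive bounds $b_D^\pm$, independent of the mesh, with the following property. If (30) holds with fixed $r\in(0,1)$ and $\rho,\varepsilon_0>0$, then the iterates of (29) with $\zeta^0=0$ satisfy*

$$
\frac1k\sum_{m=1}^k\|u^m-u^*\|^2\ge c\qquad\text{for }C\le k\le c\tau^{-2},
$$

*where $c,C>0$ do not depend on the mesh.*

*Proof.* Let $\hat y$ minimize $J$ without constraints, and let $\hat u=L\hat y$. Then $L^T\hat u=y_d-\hat y$. Since $y_d$ is an eigenvector of $A$, both equations are scalar recursions in time. Their right sides have bounded norms, so $\hat y$ and $\hat u$ are bounded pointwise, uniformly in the mesh.

Comparison with the function $j\tau y_d$ multiplied by a sufficiently small constant gives $J(\hat y)\le J(0)-c$. Hence $\|\partial\hat y\|\ge\|\hat y\|/T\ge c_0>0$. Choose $b_E^\pm$ and $b_L^\pm$ so that $\hat y$ and $\hat u$ satisfy these bounds, and put $b_\partial^\pm=c_0/(2\sqrt T)$. By (3), $\|\hat u-u^*\|\ge c_0/6$.

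The point $\hat z=(\hat y,\hat u,0)$ lies in the box. With $\hat\zeta=(\hat u,0)$ we have

$$
\mathcal A\hat z+\mathcal B^T\hat\zeta=(y_d,0,-r\tau\partial\hat y),\qquad\mathcal B\hat z=(0,\tau\partial\hat y).
$$

For $v=z^{k+1}-\hat z$, the inclusion in (29) gives

$$
(\mathcal Av,v)+(\zeta^k-\hat\zeta,\mathcal Bv)\le r(\tau\partial\hat y,q^{k+1})\le C\tau^2.
$$

Let $e_k=\|\zeta^k-\hat\zeta\|_{\mathcal D}$. By the second formula in (29),

$$
e_{k+1}^2\le e_k^2-2\rho(\mathcal Av,v)+\rho^2(1+\varepsilon_0/2)(\mathcal D^{-1}\mathcal Bv,\mathcal Bv)+C\tau e_k+C\tau^2.
$$

Since $\|\tau\partial\|\le2$ and $r<1$, we have $(\mathcal Av,v)\ge\|u^{k+1}-\hat u\|^2$. So (30) yields

$$
e_{k+1}^2+c\|u^{k+1}-\hat u\|^2\le(e_k+C\tau)^2.
$$

By induction, $e_k^2+c\sum_{m\le k}\|u^m-\hat u\|^2\le(e_0+Ck\tau)^2$, where $e_0=\|y_d-\hat y+\hat u\|\le C$. The mean of $\|u^m-\hat u\|^2$ over $m\le k$ is therefore at most $C(k^{-1}+k\tau^2)$. This is less than $(c_0/12)^2$ in the stated range of $k$, and the triangle inequality completes the proof. □

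In this example method (29) spends a number of operations of order $N\tau^{-2}$ while its mean square error stays above a constant. For the same data and $n\ge2$, Theorem 1 gives an admissible control with error $O(h)$ in $O(N\ln^CN)$ operations.
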